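\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\PL}{\mathsf P_L}
\newcommand{\EL}{\mathsf E_L}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Clique Percolation and Sum-of-Squares Relaxations of\\ Random Standard Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze every fixed level $r$ of Parrilo's sum-of-squares hierarchy for the problem
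\[
\min\{x^\top Qx:\ x\ge0,\ \1^\top x=1\}
\]
with a random symmetric $n\times n$ matrix $Q$. Level $0$ is the doubly nonnegative relaxation. Suppose that $Q$ has unit diagonal and i.i.d.\ nonnegative off-diagonal entries whose distribution function is continuous and of power type on $[0,1)$, as for rescaled uniform or exponential data. The entries below $1$ form a defect graph of density $p$; assume that $n^2p\to\infty$ and that $p$ is bounded away from $1$. We prove that level $r$ breaks down at the scale on which the $(r+2)$-cliques of this graph percolate. If $np^{r+1}\to\infty$, the ratio of the bound to the optimum tends to zero. If $np^{r+1}\to0$ and $p$ avoids the $2r$ windows in which the clique number jumps, then with high probability the bound is exact and its optimal moment matrix is unique and rank one. For the Gaussian orthogonal ensemble shifted by $n^\tau I$, $0<\tau<1/2$, we find the value of each level:
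\[
-(1+o(1))\sqrt{\frac{(1-2\tau)\ln n}{r+1}}.
\]
For independent diagonal and off-diagonal entries with lower endpoint $0$ and endpoint exponents $\beta_D$ and $\beta_O$, the ratio of the bound to the optimum tends to one when $\beta_D<2+(r+1)\beta_O$ and to zero when $\beta_D>2+(r+1)\beta_O$.
\par\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20; 90C22; 90C23; 60B20; 05C80
\end{abstract}

\section{Introduction}
Minimizing a quadratic form over the simplex,
\[
\mu(Q):=\min\{x^\top Qx:\ x\in\R_+^n,\ \1^\top x=1\},
\]
is known as the standard quadratic program (StQP); see Bomze~\cite{Bomze}. It contains the maximum clique problem~\cite{MS}. Parrilo's hierarchy~\cite{Parrilo,dKP,BdK} supplies semidefinite bounds $\vartheta_0(Q)\le\vartheta_1(Q)\le\dots\le\mu(Q)$, the first of which is the doubly nonnegative (DNN) relaxation. This paper asks which level a random instance needs, and what the earlier levels return.

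Chen, Peng, and Zhang~\cite{CPZ}, Chen and Peng~\cite{CP}, and Chen and Pittel~\cite{CPi} showed that random StQPs have sparse optimizers. Chen~\cite{Chen} then turned to the relaxation. He introduced the defect graph, whose edges are the off-diagonal entries lying below the smallest diagonal entry, and observed that $\vartheta_0=\mu$ when its components have at most four vertices. This covers the Gaussian orthogonal ensemble (GOE). The argument needs a defect graph of density $o(n^{-5/4})$, so it does not address denser defect graphs, higher levels, or the existence of a gap.

We show that each level has its own percolation scale. Call two $(r+2)$-cliques adjacent if they share $r+1$ vertices. In the Erd\H{o}s--R\'enyi graph $G(n,p)$, a giant cluster of such cliques emerges at $(r+1)np^{r+1}=1$. This was predicted by Der\'enyi, Palla, and Vicsek~\cite{DPV} and proved by Bollob\'as and Riordan~\cite{BR}. Our first main result concerns matrices with constant diagonal and power-type off-diagonal laws. Level $r$ loses an unbounded factor when $np^{r+1}\to\infty$. It is exact, with a unique rank-one solution, when $np^{r+1}\to0$, except possibly in finitely many windows of $p$. For $p=n^{-\alpha}$ with $0<\alpha<2$ and $2/\alpha\notin\mathbb Z$, the first exact level is therefore $\lfloor1/\alpha\rfloor$. Our second result gives the leading term, including its constant, of every fixed level for the GOE with a large diagonal shift. The third locates the threshold for asymptotic tightness of each level in the finite-lower-endpoint family of~\cite{Chen}.

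Two features of the proofs deserve mention. The negative results all come from one inequality, valid for any i.i.d.\ off-diagonal law, whose proof constructs no pseudo-moments. A sum-of-squares certificate on the simplex has bounded Gram vectors, so Grothendieck's inequality prevents it from distinguishing a random clique from a less constrained tuple. The exactness result must handle real weights and many nearly tied cliques. Weights are a real obstacle, since some matrices with unit diagonal are not solved at any level~\cite{LV}. We prove a stability version of the Moon--Moser clique inequalities~\cite{MM}, and then move the zeros of the resulting certificate by a stochastic change of variables.

The closest work on hierarchies concerns unweighted graphs. Baek and Vargas~\cite{BV} recently used recursive sum-of-squares identities to prove the conjecture of de Klerk and Pasechnik~\cite{dKP} that level $\omega-1$ determines the clique number $\omega$; Gvozdenovi\'c and Laurent~\cite{GL} had treated $\omega\le8$. Vargas, Vera, and Dickinson~\cite{VVD} gave worst-case lower bounds for the weaker hierarchy of Pe\~na, Vera, and Zuluaga~\cite{PVZ}. On random graphs, level $0$ was analyzed by Coja-Oghlan~\cite{CO} and by Banks and Trevisan~\cite{BT}. For the Boolean formulation of clique, Feige and Krauthgamer~\cite{FK} analyzed the Lov\'asz--Schrijver hierarchy by passing to common neighborhoods, as we also do, and sum-of-squares lower bounds on $G(n,1/2)$ are due to Meka, Potechin, and Wigderson~\cite{MPW} and Barak et al.~\cite{Barak}. The use of Grothendieck's inequality for semidefinite programs on sparse random graphs comes from Gu\'edon and Vershynin~\cite{GV}. We know of no earlier threshold or asymptotic value at the levels $r\ge1$ for StQPs with continuous random data.

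\section{Model and main results}\label{sec:model}
We write $E=\1\1^\top$, $[n]=\{1,\dots,n\}$, and $x^S=\prod_{i\in S}x_i$ for a set or tuple $S$ of indices. The relation $\ge$ between matrices is entrywise. The level $r\ge0$ is fixed throughout, and $\nu:=r+2$. The letters $c,K$ denote positive constants independent of $n$. An event holds \emph{whp} if its probability tends to one, and $O_{\Prob}$, $o_{\Prob}$ denote orders in probability.

Let $\Sigma_\nu$ be the convex cone generated by the forms of degree $\nu$ that are a monomial times a square. Its elements are the forms
\begin{equation}\label{eq:cone}
\sum_{B\subseteq[n]}x^B\,\|g_B(x)\|^2,
\end{equation}
where $\nu-|B|$ is even and nonnegative, and $g_B$ is a vector of forms of degree $(\nu-|B|)/2$. A form $f$ of degree $\nu$ lies in $\Sigma_\nu$ exactly when $f(x_1^2,\dots,x_n^2)$ is a sum of squares~\cite{PVZ}. The level-$r$ bound is
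\[
\vartheta_r(Q):=\max\bigl\{\theta:\ (\1^\top x)^r\,x^\top(Q-\theta E)x\in\Sigma_\nu\bigr\}.
\]

A \emph{level-$r$ functional} is a linear functional $L$ on forms of degree $\nu$ that is nonnegative on $\Sigma_\nu$ and has $L((\1^\top x)^\nu)=1$. We apply $L$ to terms of lower degree after multiplying them by powers of $\1^\top x$. The cone $\Sigma_\nu$ is closed and has $(\1^\top x)^\nu$ in its interior, so conic duality gives
\[
\vartheta_r(Q)=\min_L\,\langle Q,X\rangle,\qquad X:=L(xx^\top).
\]
We call $X$ the \emph{moment matrix} of $L$. Two properties are immediate.
\begin{enumerate}[label=(P\arabic*)]
\item The numbers $L(x_{i_1}\cdots x_{i_\nu})$ form the law of an exchangeable tuple $(Z_1,\dots,Z_\nu)$ of indices. We write $\PL$ and $\EL$ for this law and its expectation.
\item For each tuple $S$ of length at most $r$, the matrix $X^S:=L(x^Sxx^\top)$ is positive semidefinite and entrywise nonnegative.
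\end{enumerate}

\begin{definition}[Threshold graphs]
For $\lambda\in\R$, let $G(\lambda)$ be the graph on $[n]$ in which distinct $i,j$ are adjacent when $Q_{ij}<\lambda$. With $m_n:=\min_iQ_{ii}$, the graph $G(m_n)$ is the \emph{defect graph} of~\cite{Chen}.
\end{definition}

\begin{assumption}[Constant-diagonal model]\label{ass:model}
The symmetric matrix $Q$ satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Independence.} $Q_{ii}=1$ for all $i$. The entries $(Q_{ij})_{i<j}$ are i.i.d.\ and nonnegative, with a law that may depend on $n$ and has no atom in $[0,1)$.
\item \emph{Defect density.} $p:=\Prob(Q_{12}<1)$ satisfies $n^2p\to\infty$ and $\limsup p<1$.
\item \emph{Power-type endpoint.} For a fixed $\beta>0$ and all $0<u\le1$,
\[
c\,pu^\beta\le\Prob(Q_{12}<u)\le K\,pu^\beta.
\]
\end{enumerate}
\end{assumption}

One example is a matrix with uniform $[0,1]$ or standard exponential off-diagonal entries and constant diagonal $t_n\le1/2$, divided by $t_n$; here $p\asymp t_n$. Another is $Q=E-W$, where $W$ is the adjacency matrix of $G(n,p)$ with independent uniform $[0,1]$ edge weights. The second is a random instance of dominant-set clustering~\cite{PP}.

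\begin{theorem}[Exactness threshold at every level]\label{thm:threshold}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $np^{r+1}\to0$ and
\begin{equation}\label{eq:window}
\bigl|\ln(np^{j/2})\bigr|\to\infty\qquad\text{for each integer $j$ with }2\le j\le2r+1.
\end{equation}
Then whp $\vartheta_r(Q)=\mu(Q)$, and the optimal moment matrix is unique. It equals $x^\star(x^\star)^\top$, where $x^\star$ solves the StQP and its support is a maximum clique of the defect graph.
\item If $np^{r+1}\to\infty$, then $\vartheta_r(Q)/\mu(Q)\to0$ in probability.
\end{enumerate}
In particular, if $p=n^{-\alpha+o(1)}$ with $0<\alpha<2$ and $2/\alpha\notin\mathbb Z$, then whp the first exact level is $\lfloor1/\alpha\rfloor$ and $x^\star$ has $\lfloor2/\alpha\rfloor+1$ nonzero entries.
\end{theorem}

Condition~\eqref{eq:window} removes the windows $p\asymp n^{-2/j}$, in which the clique number of the defect graph is not concentrated on one value. Part~(ii) rests on the next theorem, which needs no assumption on the shape of the law.

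\begin{theorem}[Universal percolation barrier]\label{thm:barrier}
Let $Q$ have an arbitrary diagonal and i.i.d.\ entries above it, with a law that may depend on $n$. Let $\lambda=\lambda_n$ be deterministic, and suppose that $d:=n\,\Prob(Q_{12}<\lambda)^{r+1}\to\infty$. Then
\[
\vartheta_r(Q)\le\lambda+O_{\Prob}(d^{-1/2})\,\bigl(\max_iQ_{ii}-\lambda\bigr)_+ .
\]
\end{theorem}

The last two theorems show that this barrier determines the value of the hierarchy in two families with fixed laws. As in~\cite{Chen}, the GOE has independent $N(0,1)$ diagonal and $N(0,1/2)$ off-diagonal entries.

\begin{theorem}[Value of every level for light tails]\label{thm:goe}
Let the symmetric matrix $W$ have i.i.d.\ entries above the diagonal, with a fixed distribution function $F_O$ such that $-\ln F_O(-y)\sim by^a$ as $y\to\infty$, where $a\ge1$ and $b>0$. Put $\ell_n:=(\ln n)^{1/a}$ and assume $\max_i|W_{ii}|=O_{\Prob}(\ell_n)$. Let $Q=W+t_nI$, where $t_n/\ell_n\to\infty$ and $\ln t_n/\ln n\to\tau\in[0,1/2)$. Then
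\[
\frac{\vartheta_r(Q)}{\ell_n}\to-\Bigl(\frac{1-2\tau}{b(r+1)}\Bigr)^{1/a}\quad\text{in probability},
\qquad\text{whereas}\qquad\mu(Q)\ge-o_{\Prob}(\ell_n).
\]
In particular, if $W$ is GOE, then $\vartheta_r(Q)=-(1+o_{\Prob}(1))\sqrt{(1-2\tau)(\ln n)/(r+1)}$.
\end{theorem}

\begin{theorem}[Finite-lower-endpoint laws]\label{thm:endpoint}
Let the entries $(Q_{ij})_{i\le j}$ be independent and nonnegative, with fixed distribution functions $F_D$ on the diagonal and $F_O$ off it. Suppose that $F_D(u)\asymp u^{\beta_D}$ and $F_O(u)\asymp u^{\beta_O}$ as $u\downarrow0$, with $\beta_D,\beta_O>0$, and set
\[
\kappa:=2+(r+1)\beta_O.
\]
Then $\mu(Q)=(1+o_{\Prob}(1))\,m_n=n^{-1/\beta_D+o_{\Prob}(1)}$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\beta_D<\kappa$, then $\vartheta_r(Q)/\mu(Q)\to1$ in probability.
\item If $\beta_D>\kappa$, then $\vartheta_r(Q)=n^{-1/\kappa+o_{\Prob}(1)}$, so $\vartheta_r(Q)/\mu(Q)\to0$ in probability.
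\end{enumerate}
\end{theorem}

\section{Deterministic certificates from clique links}\label{sec:links}
Let $G$ be a graph on $[n]$. We write $u\sim v$ for adjacency; no vertex is adjacent to itself. Let $N_G$ be the $0/1$ matrix of nonadjacent pairs, diagonal included. The Motzkin--Straus theorem~\cite{MS} states that $\mu(N_G)=1/\omega(G)$, where $\omega(G)$ is the clique number. The \emph{link} of a clique $S$ is the subgraph induced on the common neighbors of its vertices. The link of the empty clique is $G$.

The following proposition is the Moon--Moser counting argument~\cite{MM}, carried out for a functional. It is of the same type as the recursive certificates of~\cite{GL,BV}. We give the proof because we need its remainder terms.

\begin{proposition}[Colorable links]\label{prop:links}
Let $k\ge r+1$ be an integer. If the link of every $r$-clique of $G$ is $(k-r)$-colorable, then $\vartheta_r(N_G)\ge1/k$.
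\end{proposition}

\begin{proof}
If $Y$ is a doubly nonnegative matrix indexed by the vertices of an $m$-colorable graph, then
\begin{equation}\label{eq:color}
\sum_{u\sim v}Y_{uv}\le(m-1)\sum_{u\not\sim v}Y_{uv},
\end{equation}
with sums over ordered pairs. Indeed, summing $Y$ over color classes gives a positive semidefinite $m\times m$ matrix. Its total sum is at most $m$ times its trace, and its trace is at most $\sum_{u\not\sim v}Y_{uv}$.

Fix a level-$r$ functional $L$. Let $\pi_j$ be the $\PL$-probability that $Z_1,\dots,Z_j$ form a $j$-clique. For $j\le r+1$, let $\chi_j$ be the probability that they form a $j$-clique and $Z_{j+1}$ is adjacent to all of them except $Z_j$. Let $\rho_j$ be the probability that they form a $j$-clique and $Z_{j+1}$ is nonadjacent to at least two of them. By exchangeability,
\begin{equation}\label{eq:count}
\pi_j=\pi_{j+1}+j\chi_j+\rho_j .
\end{equation}
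Put $c_j:=1-j/k$ and $g_j:=c_j\pi_j-\pi_{j+1}$. Then $g_1=\langle N_G,X\rangle-1/k$, and we must show that $g_1\ge0$.

For a clique $S$, let $y_S$ be the sum of the variables in its link. For $1\le j\le r$, property (P2) gives
\[
0\le s_j:=\sum_{S}L\bigl(x^S(y_S-c_j)^2\bigr)=\pi_{j+2}+\chi_{j+1}-2c_j\pi_{j+1}+c_j^2\pi_j,
\]
where $S$ runs over ordered $j$-cliques. We eliminate $\chi_{j+1}$ by \eqref{eq:count} and use $\frac j{j+1}c_{j+1}=c_j-\frac1{j+1}$. This yields
\begin{equation}\label{eq:recursion}
c_jg_j=\frac j{j+1}\,g_{j+1}+s_j+\frac{\rho_{j+1}}{j+1}\qquad(1\le j\le r).
\end{equation}
At the last index, \eqref{eq:count} gives
\begin{equation}\label{eq:top}
g_{r+1}=\frac{r+1}k\bigl[(k-r-1)\chi_{r+1}-\pi_{r+2}\bigr]+c_{r+1}\rho_{r+1}.
\end{equation}
Apply \eqref{eq:color} to $X^S$ on the link of each ordered $r$-clique $S$, and sum over $S$. This shows that the bracket is nonnegative, so $g_{r+1}\ge0$. Since $c_j>0$ for $j\le r$, the recursion \eqref{eq:recursion} gives $g_j\ge0$ for every $j$.
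\end{proof}

When the $k$-cliques are disjoint and are the only reason that a link needs $k-r$ colors, the bound improves linearly in the mass outside them. It is essential that the constant below does not depend on $n$.

\begin{lemma}[Stability]\label{lem:stability}
Let $r\ge1$ and $k\ge r+2$. Suppose that a graph $H$ has the following properties.
\begin{enumerate}[label=(H\arabic*)]
\item Its $k$-cliques, called \emph{blocks}, are pairwise disjoint.
\item In the link of each $r$-clique, every component is $(k-r-1)$-colorable or is a $(k-r)$-clique.
\end{enumerate}
Set $\Omega_{ij}=0$ if some block contains both $i$ and $j$, and $\Omega_{ij}=1$ otherwise. There is $c_\star\in(0,1]$, depending only on $k$ and $r$, such that every level-$r$ moment matrix satisfies
\[
\langle N_H,X\rangle\ge\frac1k+c_\star\langle\Omega,X\rangle .
\]
\end{lemma}

\begin{proof}
The preceding proof applies to $H$, and we keep its notation. Put $g:=g_1$. Implied constants depend only on $k$ and $r$. All terms in \eqref{eq:recursion} and \eqref{eq:top} are nonnegative. Hence $s_j$ and $\rho_{j+1}$ for $1\le j\le r$, as well as the bracket in \eqref{eq:top}, are $O(g)$.

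Call a clique \emph{stray} if no block contains it. Let $\pi_j'$ and $\chi_j'$ be the parts of $\pi_j$ and $\chi_j$ on which $\{Z_1,\dots,Z_j\}$ is stray. Let $S$ be an $r$-clique and $T$ a nonempty clique in its link. By (H2), $S\cup T$ lies in a block exactly when the component containing $T$ is a $(k-r)$-clique. Applying \eqref{eq:color} separately to the two kinds of components gives
\[
\pi_{r+2}'\le(k-r-2)\chi_{r+1}',\qquad
\pi_{r+2}-\pi_{r+2}'\le(k-r-1)(\chi_{r+1}-\chi_{r+1}').
\]
Adding these shows that $\chi_{r+1}'$ is at most the bracket in \eqref{eq:top}. So $\chi'_{r+1}$ and $\pi'_{r+2}$ are $O(g)$, and
\[
\pi_{r+1}'\le\pi_{r+2}'+(r+1)\chi_{r+1}'+\rho_{r+1}=O(g).
\]
Every clique containing a stray clique is stray. Keeping only stray $S$ in the definition of $s_j$, we obtain $s_j\ge c_j^2\pi_j'-2c_j\pi_{j+1}'$. Downward induction gives $\pi_2'=O(g)$.

Now put $z_i:=(\Omega x)_i$ and $\zeta:=\langle\Omega,X\rangle=\sum_iL(x_iz_i)$. The sum $\sum_iL(x_iy_iz_i)$ is the probability that $Z_1\sim Z_2$ and $\Omega_{Z_1Z_3}=1$. Suppose that this event occurs and that no two of $Z_1,Z_2,Z_3$ form a stray edge. Then $Z_1,Z_2$ lie in one block, $Z_3$ lies outside it, and by (H1) $Z_3$ is adjacent to neither. Thus
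\[
\sum_iL(x_iy_iz_i)\le3\pi_2'+\rho_2=O(g).
\]
By (P2), the Cauchy--Schwarz inequality, and $\sum_iL(x_iz_i^2)\le\zeta$,
\[
c_1\zeta=\sum_iL\bigl(x_iz_i(c_1-y_i)\bigr)+\sum_iL(x_iy_iz_i)\le\sqrt{s_1\zeta}+O(g).
\]
Since $s_1=O(g)$, it follows that $\zeta=O(g)$.
\end{proof}

\section{Exactness and uniqueness on weighted blocks}\label{sec:blocks}
The inequality of Lemma~\ref{lem:stability} is tight at the barycenter of each block. A weighted problem has its minimizer elsewhere, and an exact certificate must vanish at that point. We use the slack in Lemma~\ref{lem:stability} to pay for moving the zeros.

\begin{proposition}[Exactness for weighted data]\label{prop:exact}
Let $r\ge1$ and $k\ge r+2$. There is $\gamma_\star\in(0,1)$, depending only on $k$ and $r$, with the following property. Let $Q\ge0$ have unit diagonal, let $0<\varepsilon\le1$, and suppose that:
\begin{enumerate}[label=(\alph*)]
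\item the link of every $r$-clique of $G:=G(1)$ is $(k-r)$-colorable;
\item the graph $H:=G(\varepsilon)$ satisfies (H1) and (H2);
\item the graph $G(\gamma_\star\varepsilon)$ contains a $k$-clique.
\end{enumerate}
Then $\vartheta_r(Q)=\mu(Q)=\mu_\star$, where $\mu_\star$ is the minimum of $\mu(Q[C])$ over the blocks $C$ of $H$ and $Q[C]$ denotes the principal submatrix. Every block attaining $\mu_\star$ has a minimizer of full support. If only one block attains $\mu_\star$, with minimizer $x^\star$, then $x^\star(x^\star)^\top$ is the only optimal moment matrix.
\end{proposition}

\begin{proof}
Put $\eta:=\gamma_\star\varepsilon$. Implied constants depend only on $k$ and $r$, and $\gamma_\star$ is chosen small in terms of them.

\emph{Step 1: an unweighted certificate.} We have $Q\ge(1-\varepsilon)N_G+\varepsilon N_H$. Define
\[
M:=(1-\varepsilon)N_G+\varepsilon N_H-\frac1kE-c_\star\varepsilon\,\Omega .
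\]
Proposition~\ref{prop:links} and Lemma~\ref{lem:stability} give $\langle M,X\rangle\ge0$ for all level-$r$ moment matrices. Moreover, $|M_{ij}|\le2$, and $M[C]=I-E/k$ on each block.

\emph{Step 2: making the blocks tie.} Evaluating at the barycenter of the clique in (c) shows that $1/k\le\mu_\star\le1/k+\eta$. For each block $C$, continuity provides $t_C\in[0,1]$ such that
\[
A_C:=I+t_C(Q[C]-I)
\]
has $\mu(A_C)=\mu_\star$. We take $t_C=1$ when $C$ attains $\mu_\star$. Let $Q'\le Q$ be obtained by replacing each $Q[C]$ by $A_C$.

Let $u_C$ be a minimizer for $A_C$ and let $u:=\1/k\in\R^k$. Then
\[
\|u_C-u\|^2+u_C^\top(A_C-I)u_C=\mu_\star-1/k\le\eta,
\]
and both terms on the left are nonnegative. For small $\gamma_\star$, every coordinate of $u_C$ is therefore at least $1/(2k)$, and consequently $A_C=I+O(\eta)$. The KKT equation $A_Cu_C=\mu_\star\1$ now gives $u_C=u+O(\eta)$.

\emph{Step 3: moving the zeros.} Choose $s\in[0,1]$ with $s=O(\eta)$ and $(1-s)u_C\le u$ for all $C$. Put
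\[
P_C:=(1-s)I+\bigl(u-(1-s)u_C\bigr)\1^\top.
\]
This matrix is nonnegative, its columns sum to one, $P_C=I+O(\eta)$, and $P_Cu_C=u$. Let $P$ be block diagonal, equal to $P_C$ on each block and to the identity elsewhere. The substitution $x\mapsto Px$ fixes $\1^\top x$ and maps $\Sigma_\nu$ into itself. Hence $PXP^\top$ is a level-$r$ moment matrix whenever $X$ is, and $\langle P^\top MP,X\rangle\ge0$. Also $P^\top MP=M+O(\eta)$ entrywise. Define
\[
U:=Q'-\mu_\star E-(1-c_\star\varepsilon/4)\,P^\top MP .
\]
If $\Omega_{ij}=1$, then $Q'_{ij}=Q_{ij}\ge M_{ij}+1/k+c_\star\varepsilon$, so
\[
U_{ij}\ge c_\star\varepsilon/2-O(\eta)>0.
\]
On a block,
\[
U[C]=\frac{c_\star\varepsilon}4\Bigl(I-\frac1kE\Bigr)+O(\eta),\qquad U[C]\,u_C=0 .
\]
Thus $U[C]$ is positive definite on $\1^\perp$ and annihilates a vector outside $\1^\perp$. It is therefore positive semidefinite, with kernel spanned by $u_C$.

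\emph{Step 4: conclusion.} For every level-$r$ moment matrix,
\[
\langle Q,X\rangle-\mu_\star\ge\langle Q-Q',X\rangle+\langle U,X\rangle\ge0.
\]
Hence $\mu_\star\le\vartheta_r(Q)\le\mu(Q)\le\mu_\star$. If $X$ is optimal, both inner products vanish. The second forces $X_{ij}=0$ wherever $\Omega_{ij}=1$, and $X[C]=a_Cu_Cu_C^\top$ with $a_C\ge0$ on each block. The first then forces $Q[C]=A_C$ whenever $a_C>0$, so such a block attains $\mu_\star$. The uniqueness statement follows.
\end{proof}

\section{Proof of the percolation barrier}\label{sec:barrier}
We use Grothendieck's inequality in the following form (see~\cite{GV}). For a real matrix $(a_{ij})$ and Euclidean vectors $u_i,u_j'$ of norm at most one,
\begin{equation}\label{eq:groth}
\Bigl|\sum_{i,j}a_{ij}\langle u_i,u_j'\rangle\Bigr|\le2\max_{\epsilon_i,\epsilon_j'\in\{\pm1\}}\sum_{i,j}a_{ij}\epsilon_i\epsilon_j'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
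In this proof $p:=\Prob(Q_{12}<\lambda)$, and cliques are those of $G(\lambda)$, which has the law of $G(n,p)$. Put $\theta:=\vartheta_r(Q)$ and $R:=\max_iQ_{ii}-\lambda$. We may assume $\theta>\lambda$. Then $R>0$, because $\theta\le m_n$. Write $f:=(\1^\top x)^rx^\top(Q-\theta E)x$ in the form \eqref{eq:cone}.

\emph{Step 1: bounded Gram vectors.} For disjoint sets $B,J$ with $|B|+2|J|=\nu$, let $v_{B,J}$ be the vector coefficient of $x^J$ in $g_B$. Let $T$ be a $\nu$-clique. Comparing coefficients of $x^T$ in $f$ gives
\begin{equation}\label{eq:coefficient}
\sum_{\substack{T=B\sqcup J\sqcup J'\\|J|=|J'|}}\langle v_{B,J},v_{B,J'}\rangle
=r!\sum_{\substack{i,j\in T\\ i\ne j}}(Q_{ij}-\theta)\le-\nu!\,(\theta-\lambda).
\end{equation}
Suppose that $B\cup J$ is a clique, and let $\1_A$ denote the indicator vector of a set $A$. Every term of \eqref{eq:cone} is nonnegative on $\R^n_+$. So for $A\subseteq J$,
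\[
\|g_B(\1_{B\cup A})\|^2\le f(\1_{B\cup A})\le\nu^\nu R.
\]
The only monomial of degree $|J|$ that involves every variable of $J$ is $x^J$. Therefore
\[
v_{B,J}=\sum_{A\subseteq J}(-1)^{|J\setminus A|}g_B(\1_{B\cup A}),
\qquad\text{and so}\qquad\|v_{B,J}\|^2\le KR.
\]
We redefine $v_{B,J}:=0$ when $B\cup J$ is not a clique. This leaves \eqref{eq:coefficient} unchanged and makes the bound hold for all the vectors.

\emph{Step 2: averaging over cliques.} Put $w_{ij}:=1/p$ if $i\sim j$ and $w_{ij}:=0$ otherwise. For a graph $F$ on $[\nu]$ and a tuple $z$ of $\nu$ distinct vertices, let $w_F(z):=\prod_{st\in F}w_{z_sz_t}$. Fix a partition $(B,J,J')$ of the set of positions $[\nu]$ with $|J|=|J'|$, and define
\[
\Psi(F):=n^{-\nu}\sum_zw_F(z)\,\langle v_{z_B,z_J},v_{z_B,z_{J'}}\rangle .
\]
Let $F_1$ be the complete graph. We claim that
\begin{equation}\label{eq:claim}
\Psi(F_1)\ge-R\,\Xi,\qquad\text{where $\Xi\ge0$ depends only on $G(\lambda)$ and }\E\,\Xi\le Kd^{-1/2}.
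\end{equation}
This suffices. Indeed, $np^{(\nu-1)/2}\ge d\to\infty$, so the usual second-moment estimate for clique counts~\cite[Chapter~3]{JLR} gives $Y:=n^{-\nu}\sum_zw_{F_1}(z)\to1$ in probability. By \eqref{eq:coefficient}, the sum of $\Psi(F_1)$ over the finitely many partitions is at most $-\nu!(\theta-\lambda)Y$. With \eqref{eq:claim}, this gives $\theta-\lambda\le R\cdot O_{\Prob}(d^{-1/2})$.

If $J$ is empty, then $\Psi(F_1)\ge0$. Otherwise, let $F_0$ be $F_1$ with all edges between $J$ and $J'$ removed. We delete these edges one at a time, as in the counting lemma for quasirandom graphs, and then show that $\Psi(F_0)$ is almost nonnegative.

\emph{Step 3: deleting one edge.} Let $s\in J$, $t\in J'$, and let $F$ be a graph not containing $st$. Fix the $r$ coordinates $z'$ of $z$ other than $i=z_s$ and $j=z_t$. Let $a,b\le r$ be the degrees of $s,t$ in $F$. Then
\[
w_F(z)=w'\,p^{-a-b}\,\1_U(i)\,\1_V(j).
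\]
Here $w'$ is a product of weights inside $z'$, and $U,V$ are the common neighborhoods, outside $z'$, of $a$ and of $b$ prescribed vertices of $z'$. The first vector in $\Psi$ does not depend on $j$, and the second does not depend on $i$. By \eqref{eq:groth},
\[
|\Psi(F+st)-\Psi(F)|\le KR\,n^{-\nu}\sum_{z'}w'p^{-a-b}\,\Gamma,\qquad
\Gamma:=\max_{\epsilon,\epsilon'}\sum_{\substack{i\in U,\ j\in V\\ i\ne j}}(w_{ij}-1)\epsilon_i\epsilon_j'.
\]
The right side no longer involves the certificate.

Condition on the edges meeting $z'$. For fixed signs, the sum in $\Gamma$ consists of independent centered terms, one for each unordered pair. They are bounded by $2/p$, and their total variance is at most $2|U||V|/p$. Bernstein's inequality and a union bound over the $2^{|U|+|V|}$ choices of signs bound the conditional mean of $\Gamma$ by
\[
K\Bigl(\frac{|U|\sqrt{|V|}+|V|\sqrt{|U|}}{\sqrt p}+\frac{|U|+|V|}p\Bigr).
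\]
Put $\bar u:=np^a$ and $\bar v:=np^b$, so that $p\bar u,p\bar v\ge d\ge1$. The sizes $|U|,|V|$ are binomial, with $\E|U|^2\le2\bar u^2$ and $\E|V|^2\le2\bar v^2$. The Cauchy--Schwarz inequality gives $\E\,\Gamma\le K\bar u\bar v\,d^{-1/2}$. Finally, $w'$ has mean one and is independent of $\Gamma$. Summing over the at most $n^r$ choices of $z'$ shows that the change in $\Psi$ is bounded by a quantity $R\,\Xi$ as in \eqref{eq:claim}.

\emph{Step 4: completing the square.} Fix $z_B$. For a tuple $y$ of $|J|$ distinct vertices outside $z_B$, let $h(y)$ be $v_{z_B,y}$ multiplied by the weights of all pairs in $z_B\cup y$ that meet $y$. Up to a nonnegative factor, the contribution of $z_B$ to $\Psi(F_0)$ is
\[
\sum_{y\cap y'=\varnothing}\langle h(y),h(y')\rangle
=\Bigl\|\sum_yh(y)\Bigr\|^2-\sum_{y\cap y'\ne\varnothing}\langle h(y),h(y')\rangle .
\]
There are $O(n^{\nu-m})$ triples $(z_B,y,y')$ with $|y\cap y'|=m\ge1$. For each of them, the total product of weights contains $m|B|+\binom m2\le mr$ squared factors, so its mean is at most $p^{-mr}$. Bounding the inner products of the $v$'s by $KR$, we get $\Psi(F_0)\ge-R\,\Xi$ with
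\[
\E\,\Xi\le K\sum_{m=1}^{|J|}(np^r)^{-m}\le K/d.
\]
Steps 3 and 4 prove \eqref{eq:claim}.
\end{proof}

\section{Proof of the threshold theorem}\label{sec:threshold}
Write $\Lambda_j(q):=n^jq^{\binom j2}=(nq^{(j-1)/2})^j$. This is the order of the expected number of $j$-cliques in $G(n,q)$, and such a clique exists whp if $\Lambda_j(q)\to\infty$~\cite[Chapter~3]{JLR}. We first describe the links below the percolation scale.

\begin{lemma}[Subcritical links]\label{lem:subcritical}
Fix $r,m\ge1$. Suppose that $d:=nq^{r+1}\to0$ and $d\,\Lambda_{r+m+1}(q)\to0$. Then whp, in the link of each $r$-clique of $G(n,q)$, every component is $m$-colorable or is an $(m+1)$-clique.
\end{lemma}

\begin{proof}
Put $\Lambda:=\Lambda_{r+m+1}(q)$. If a link component properly contains an $(m+1)$-clique, then some $(r+m+1)$-clique has an outside vertex adjacent to $r+1$ of its vertices. The expected number of such configurations is $O(d\Lambda)$.

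It remains to exclude a component that contains no $(m+1)$-clique and is not $m$-colorable. In that case $m\ge2$, and the component has a subgraph of minimum degree at least $m$ on $v\ge m+2$ vertices. The probability that some $r$ vertices have more than $1/q$ common neighbors is at most $n^r(ed)^{1/q}=o(1)$, since $1/q\ge n^{1/(r+1)}$. So we may assume $v\le1/q$.

By Chernoff's bound, a given $v$-set spans at least $mv/2$ edges with probability at most $(evq/m)^{mv/2}$. The expected number of such sets in links of $r$-cliques is thus at most
\[
n^rq^{\binom r2}\binom nvq^{rv}\Bigl(\frac{evq}m\Bigr)^{mv/2}\le n^rq^{\binom r2}\,a_v,
\qquad a_v:=\bigl[Kd\,(vq)^{m/2-1}\bigr]^v .
\]
We have $a_{v+1}/a_v=O(d)$ uniformly for $v+1\le1/q$. The sum over $m+2\le v\le1/q$ is therefore of order at most
\[
n^rq^{\binom r2}\bigl(nq^{r+m/2}\bigr)^{m+2}=\Lambda\cdot nq^{r+m/2}\le d\Lambda\to0.\qedhere
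\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
It suffices to prove the claim along a subsequence of any given subsequence. By (A2) and \eqref{eq:window}, we may then assume that for a fixed $k$ with $2\le k\le2r+2$,
\[
np^{(k-1)/2}\to\infty,\qquad np^{k/2}\to0 .
\]
Thus the defect graph $G=G(1)$ has clique number $k$ whp. A moment matrix of one level is also a moment matrix of every lower level. Hence we may decrease $r$ to $\lceil k/2\rceil-1$. Then $k\in\{2r+1,2r+2\}$, and still $np^{r+1}\to0$.

\emph{The case $k=2$.} Here $r=0$ and $np\to0$. Whp $G$ is a forest with at least one edge, and its smallest entry $a=Q_{ij}<1$ is attained on a single edge. Since $Q\ge aE+(1-a)N_G$, Proposition~\ref{prop:links} gives $\langle Q,X\rangle\ge(1+a)/2$. This is the value at $x^\star=(e_i+e_j)/2$. Equality forces $X$ to vanish on the other edges and $\langle N_G,X\rangle=1/2$, so $X_{ij}=1/4$. Then $X_{ii}X_{jj}\ge1/16$ and $X_{ii}+X_{jj}\le1/2$, which gives $X=x^\star(x^\star)^\top$.

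\emph{The case $k\ge3$.} Here $r\ge1$ and $k\ge r+2$, and we verify the hypotheses of Proposition~\ref{prop:exact}. Since $\Lambda_{k+1}(p)\to0$, Lemma~\ref{lem:subcritical} applies to $G$ with $m=k-r$. As $G$ has no $(k+1)$-clique, (a) holds whp.

Choose $\varepsilon\in(0,1]$ so that $\Lambda_k(p\varepsilon^\beta)=\min\{\Lambda_k(p),\ln n\}$. By (A3), the densities of $G(\varepsilon)$ and $G(\gamma_\star\varepsilon)$ both have order $p\varepsilon^\beta$. Hence (c) holds whp. The density $q$ of $H=G(\varepsilon)$ satisfies
\[
\Lambda_k(q)=O(\ln n),\qquad q=n^{-2/(k-1)+o(1)}.
\]
For $1\le j<k$, the expected number of pairs of $k$-cliques sharing exactly $j$ vertices is $O(\Lambda_k(q)^2/\Lambda_j(q))$. This tends to zero because $\Lambda_j(q)=n^{j(k-j)/(k-1)+o(1)}$. So (H1) holds whp. Since $k-1<2r+2$, we have $nq^{r+1}\le n^{-c}$, and Lemma~\ref{lem:subcritical} with $m=k-r-1$ gives (H2). This proves (b).

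It remains to exclude ties. Fix disjoint $k$-sets $C,C'$ and condition on everything except one off-diagonal entry $\xi$ of $Q[C]$. If $Q[C]$ has a minimizer of full support, then any decrease of $\xi$ strictly decreases $\mu(Q[C])$. So at most one value of $\xi$ gives both a full-support minimizer and $\mu(Q[C])=\mu(Q[C'])$. The law of $\xi$ has no atom in $[0,1)$. Hence, outside an event of probability zero, only one block attains $\mu_\star$, and Proposition~\ref{prop:exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Put $d_0:=np^{r+1}$ and $\lambda:=d_0^{-1/(2+(r+1)\beta)}$. By (A3), $n\,\Prob(Q_{12}<\lambda)^{r+1}\asymp\lambda^{-2}$. Theorem~\ref{thm:barrier} gives $0\le\vartheta_r(Q)=O_{\Prob}(\lambda)$. On the other hand, $Q\ge N_G$ for $G=G(1)$, so $\mu(Q)\ge1/\omega(G)$. If $p\le n^{-1/(2r+2)}$, then $\omega(G)=O(1)$ whp and $\lambda\to0$. Otherwise $d_0\ge\sqrt n$, so $\lambda\le n^{-c}$, while $\omega(G)=O(\ln n)$ whp because $\limsup p<1$. In both cases $\lambda\,\omega(G)\to0$ in probability.

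The last assertion of the theorem follows from (i) and (ii), with $k=\lfloor2/\alpha\rfloor+1$.
\end{proof}

\section{GOE specialization and the value of each level}\label{sec:goe}
To match Theorem~\ref{thm:barrier} from below, we show that a functional with a small trace cannot concentrate on a rare pattern of $r+1$ entries in one row.

\begin{lemma}[Rare row patterns]\label{lem:rows}
Fix $\gamma\ne0$. Put $h:=n^{\gamma/2}\ln n$ if $\gamma>0$, and $h:=1$ if $\gamma<0$. Let $W$ be a symmetric matrix of order $N\le n$ with an arbitrary diagonal and i.i.d.\ entries above it. Let $\phi:\R^{r+1}\to[0,1]$ be measurable, and let $\bar\phi$ be its mean at $r+1$ independent copies of an off-diagonal entry. Suppose that $N\bar\phi\le n^\gamma$. Then whp every level-$r$ functional satisfies
\[
\EL\,\phi(W_{Z_1Z_2},\dots,W_{Z_1Z_\nu})\le\bar\phi+K\sqrt{h\tr X}.
\]
The constant $K$ and the bound on the failure probability do not depend on $N$, $\phi$, or the law.
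\end{lemma}

\begin{proof}
Put $\delta:=\tr X=\PL(Z_1=Z_2)$. We may assume $h\delta\le1$. Let $\phi_s$ be the function of $s$ variables obtained by integrating out the remaining variables of $\phi$. For a tuple $S$ of $s\le r$ distinct indices, define
\[
B^S_{ij}:=\phi_{s+1}(W_{iS},W_{ij})-\phi_s(W_{iS})
\]
for distinct $i,j\notin S$, where $W_{iS}=(W_{il})_{l\in S}$. Set all other entries of $B^S$ to zero, and let $T^S:=(B^S)^\top B^S$.

For fixed $j,j'$, the terms of $T^S_{jj'}=\sum_iB^S_{ij}B^S_{ij'}$ are independent and have absolute value at most one. If $j=j'$, they are nonnegative with mean at most $\bar\phi$. If $j\ne j'$, they are centered with variance at most $\bar\phi$. We claim that whp
\begin{equation}\label{eq:gram}
T^S_{jj}\le Kh^2,\qquad T^S_{jj'}\le Kh\quad(j\ne j'),\qquad\text{for all }S,j,j'.
\end{equation}
For $\gamma>0$, Bernstein's inequality bounds the failure probability of each of these $O(n^{r+2})$ inequalities by $\exp(-c\ln^2n)$. For $\gamma<0$, Chernoff's bound gives $\Prob(T^S_{jj}\ge K)\le(en^\gamma/K)^K$, which suffices when $K|\gamma|>r+2$. The off-diagonal bounds then follow from $T^S\succeq0$.

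Represent $X^S$ as the Gram matrix of vectors $v_i$. Then
\[
\langle B^S,X^S\rangle=\sum_i\Bigl\langle v_i,\sum_jB^S_{ij}v_j\Bigr\rangle\le\sqrt{\tr X^S\,\langle T^S,X^S\rangle}.
\]
For tuples of a given length, $\sum_S\tr X^S\le\delta$ and $\sum_S\langle E,X^S\rangle\le1$. Using $X^S\ge0$, \eqref{eq:gram}, and the Cauchy--Schwarz inequality once more, we get
\[
\sum_S\langle B^S,X^S\rangle\le\sqrt{\delta(Kh^2\delta+Kh)}\le K\sqrt{h\delta}.
\]
Let $\Phi_s$ be the $\EL$-expectation of $\phi_s(W_{Z_1Z_2},\dots,W_{Z_1Z_{s+1}})$ times the indicator that $Z_1,\dots,Z_{s+1}$ are distinct. Then $\Phi_0=\bar\phi$. Since $\phi_s\ge0$,
\[
\Phi_{s+1}\le\Phi_s+\sum_{|S|=s}\langle B^S,X^S\rangle.
\]
So $\Phi_{r+1}\le\bar\phi+K\sqrt{h\delta}$. Tuples with a repeated index contribute at most $\binom\nu2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goe}]
For $\gamma<1$ define
\[
y(\gamma):=\ell_n\Bigl(\frac{1-\gamma}{b(r+1)}\Bigr)^{1/a},
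\qquad\text{so that}\qquad n\,\Prob\bigl(W_{12}<-y(\gamma)\bigr)^{r+1}=n^{\gamma+o(1)}.
\]
For $2\tau<\gamma<1$, Theorem~\ref{thm:barrier} gives
\[
\vartheta_r(Q)\le-y(\gamma)+O_{\Prob}\bigl(n^{\tau-\gamma/2+o(1)}\bigr)=-y(\gamma)+o_{\Prob}(1).
\]
Letting $\gamma\downarrow2\tau$ proves the upper bound.

For the lower bound, let $L$ be optimal and put $w:=\max_{i,j}(-W_{ij})_+$. A union bound gives $w=O_{\Prob}(\ell_n)$. Whp $t_n\tr X-w\le\vartheta_r(Q)\le0$, so $\tr X=O_{\Prob}(\ell_n/t_n)$. Fix $\gamma'<\gamma<2\tau$, taking $\gamma>0$ if $\tau>0$. With $h$ as in Lemma~\ref{lem:rows}, we then have $h\tr X=o_{\Prob}(1)$.

Let $\phi(\xi_1,\dots,\xi_{r+1})$ be the indicator that the average of the $\xi_s$ is less than $-y(\gamma')$. On this event, convexity gives $\sum_s(-\xi_s)_+^a\ge(r+1)y(\gamma')^a$. For $0<b'<b$, the mean of $\exp(b'(-W_{12})_+^a)$ is finite. Markov's inequality, with $b'$ close to $b$, yields
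\[
\bar\phi\le Kn^{-(1-\gamma')b'/b}\le n^{\gamma-1}
\]
for large $n$. Lemma~\ref{lem:rows} now gives $\EL\phi=o_{\Prob}(1)$. By exchangeability,
\[
\vartheta_r(Q)\ge\langle W,X\rangle=\EL\Bigl[\frac1{r+1}\sum_{s=2}^\nu W_{Z_1Z_s}\Bigr]
\ge-y(\gamma')-w\,\EL\phi=-y(\gamma')-o_{\Prob}(\ell_n).
\]
Letting $\gamma'\uparrow2\tau$ proves the limit. Since $\mu(Q)\ge\vartheta_r(Q)$ for every fixed $r$, and the limiting constant tends to zero as $r\to\infty$, we get $\mu(Q)\ge-o_{\Prob}(\ell_n)$. For the GOE, $a=2$ and $b=1$.
\end{proof}

\section{Extensions and open directions}\label{sec:extensions}
In the finite-endpoint model, the diagonal entries range over many scales. The next lemma lets us treat the scales separately.

\begin{lemma}[Restriction to a subset]\label{lem:restrict}
Let $Q\ge0$, let $L$ be a level-$r$ functional, and let $V\subseteq[n]$ be nonempty. Then
\[
\langle Q,X\rangle\ge\PL(Z_1\in V)^\nu\,\vartheta_r(Q[V]).
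\]
\end{lemma}

\begin{proof}
Put $y:=\sum_{i\in V}x_i$ and $a_j:=L(y^j)$. We may assume $a_1>0$. By (P2), $a_j^2\le a_{j-1}a_{j+1}$ for $1\le j<\nu$. Since $a_0=1$, this gives $a_\nu\ge a_1^\nu$. The restriction of $L/a_\nu$ to forms of degree $\nu$ in the variables $x_V$ is a level-$r$ functional on $V$. As $Q\ge0$,
\[
\langle Q,X\rangle\ge L\bigl(y^r\,x_V^\top Q[V]x_V\bigr)\ge a_\nu\,\vartheta_r(Q[V]).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
The hypothesis on $F_D$ gives $m_n=n^{-1/\beta_D+o_{\Prob}(1)}$. Fix $z_0\in(0,1/\beta_D)$ so close to $1/\beta_D$ that $2(1-\beta_Dz_0)<\beta_Oz_0$. Let
\[
V_0:=\{i:\ Q_{ii}\le n^{-z_0}\}.
\]
Whp $V_0$ is nonempty and, by a first-moment bound, every off-diagonal entry of $Q[V_0]$ exceeds $n^{-z_0}$. All entries of $Q[V_0]$ are then at least $m_n$, so $\vartheta_r(Q[V_0])\ge m_n$.

Fix a large integer $J$ and put $\eta:=z_0/J$. Partition the remaining indices into
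\[
V_1:=\{i:\ Q_{ii}>n^{-\eta}\},\qquad V_j:=\{i:\ n^{-j\eta}<Q_{ii}\le n^{-(j-1)\eta}\}\quad(2\le j\le J),
\]
ignoring empty classes. Whp $|V_j|\le n^{1-\beta_D(j-1)\eta+o(1)}$. Condition on the diagonal and fix $s>0$. We apply Lemma~\ref{lem:rows} to $Q[V_j]$, taking for $\phi$ the indicator that all its arguments are less than $n^{-s}$. Here $\bar\phi\asymp n^{-(\kappa-2)s}$, so we may take a nonzero $\gamma$ that exceeds $1-\beta_D(j-1)\eta-(\kappa-2)s$ by at most $\eta$.

Whp every functional on $V_j$ then has $\tr X\ge c/h$ or $\EL\phi\le1/2$. In the first case its objective value is at least $cn^{-j\eta}/h$. In the second, $\PL(Q_{Z_1Z_2}\ge n^{-s})\ge1/(2r+2)$, and its value is at least $cn^{-s}$. Hence whp
\begin{equation}\label{eq:classes}
\vartheta_r(Q[V_j])\ge n^{-\psi(j\eta,s)-K\eta},\qquad
\psi(z,s):=\max\Bigl\{s,\ z,\ z+\frac{1-\beta_Dz-(\kappa-2)s}2\Bigr\},
\end{equation}
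with $K$ independent of $J$. The third term of $\psi$ is affine in $z$. It equals $s+(1-\kappa s)/2$ at $z=0$, and it is less than $1/\beta_D$ at $z=1/\beta_D$.

Suppose that $\beta_D<\kappa$, and choose $s\in(1/\kappa,1/\beta_D)$. Then $\max_{0\le z\le z_0}\psi(z,s)<1/\beta_D$. For large $J$, \eqref{eq:classes} gives $\vartheta_r(Q[V_j])\ge n^cm_n$ whp for all $j\ge1$. An optimal functional for $Q$ has value at most $m_n$. Lemma~\ref{lem:restrict} therefore gives $\PL(Z_1\in V_j)=o_{\Prob}(1)$ for $j\ge1$, and so $\PL(Z_1\in V_0)=1-o_{\Prob}(1)$. Applying the lemma to $V_0$, we obtain
\[
(1-o_{\Prob}(1))\,m_n\le\vartheta_r(Q)\le\mu(Q)\le m_n .
\]
This proves (i). It also proves the assertion about $\mu(Q)$ for all exponents, since $\beta_D<\kappa$ once $r$ is large enough.

Suppose that $\beta_D>\kappa$, and choose $s=1/\kappa$. Then $\psi(z,s)\le1/\kappa$ on $[0,z_0]$, and $m_n\ge n^{-1/\kappa}$ whp. Every functional gives mass at least $1/(J+1)$ to some class. Lemma~\ref{lem:restrict} yields $\vartheta_r(Q)\ge(J+1)^{-\nu}n^{-1/\kappa-K\eta}$ whp, where $\eta$ is arbitrarily small. Conversely, the set $V:=\{i:Q_{ii}\le1\}$ has size of order $n$ whp. Theorem~\ref{thm:barrier}, applied to $Q[V]$ with $\lambda=n^{-1/\kappa}$ and $d\asymp n^{2/\kappa}$, gives $\vartheta_r(Q)\le\vartheta_r(Q[V])=O_{\Prob}(n^{-1/\kappa})$. This proves (ii).
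\end{proof}

For comparison, Chen~\cite{Chen} proves that level $0$ is exact when $\beta_D<\frac45\beta_O$. Theorem~\ref{thm:endpoint} shows that its relative error tends to zero throughout $\beta_D<2+\beta_O$, and that it loses a power of $n$ when $\beta_D>2+\beta_O$. Part~(i) asserts asymptotic tightness, not exactness.

\subsection{Algorithmic consequences}
Our lower bounds on $\vartheta_r$ use only (P1), (P2), and the fact that these properties survive restriction and stochastic substitution. They therefore hold for the cheaper hierarchy of~\cite{PVZ}, in which only linear forms are squared. The upper bounds hold for that hierarchy because it is weaker. So squares of higher degree improve none of the thresholds, exponents, or limiting constants in Section~\ref{sec:model}. Theorem~\ref{thm:barrier} limits these relaxations and is not a statement of computational hardness.

\subsection{The critical windows}
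We have not proved Theorem~\ref{thm:threshold}(i) without condition \eqref{eq:window}. In the excluded windows, the defect graph may have only a bounded number of maximum cliques, with weights that are not small, and the perturbation in Proposition~\ref{prop:exact} does not apply. The probability of exactness when $np^{r+1}$ tends to a positive constant is also open, as is the case $\beta_D=\kappa$ of Theorem~\ref{thm:endpoint}.

\subsection{Beyond fixed levels}
For the shifted GOE, no fixed level is asymptotically tight. It would be interesting to know how fast $r$ may grow with $n$ before the formula of Theorem~\ref{thm:goe} fails, and at which level the hierarchy reaches the optimum.

\end{document}
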